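\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,dsfont,enumerate}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rn}{\mathcal{R}_n}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{A Sharp Functional Central Limit Theorem and Optimal Berry--Esseen Bounds for Stochastic Gradient Langevin Dynamics}
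\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lovas and R\'asonyi proved a functional central limit theorem for fixed step size stochastic gradient Langevin dynamics driven by bounded data with $\sum_n\alpha(n)^{1-\epsilon}<\infty$. We allow unbounded data and find the exact condition on their tails and mixing coefficients that guarantees this theorem. For bounded data it is $\sum_n\alpha(n)<\infty$, for all test functions of polynomial growth. The limiting variance is positive unless the test function is almost everywhere constant. Under the same condition we obtain a rate of normal approximation in Kolmogorov distance and, for non-singular test functions, in total variation. The rate is optimal for every prescribed tail and mixing decay.
\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD), due to Welling and Teh \cite{wt}, is the recursion
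\begin{equation}\label{eq:theta}
\theta_{n+1}=\theta_n-\la H(\theta_n,Y_n)+\sqrt{2\la}\,\xi_{n+1},\qquad n\ge0 .
\end{equation}
Its ingredients are a step size $\la>0$, a measurable map $H:\R^d\times\R^m\to\R^d$, a non-random starting point $\theta_0$, a strictly stationary data stream $(Y_n)_{n\in\Z}$ in $\R^m$, and i.i.d.\ standard Gaussian vectors $\xi_n$ independent of the data. When $\E H(\cdot,Y_0)$ is the gradient of a potential and $\la$ is small, the iterates serve as approximate samples from the associated Gibbs measure. The integral of a function $\phi$ is then estimated by the average of $\phi(\theta_1),\dots,\phi(\theta_n)$.

\begin{example}
In penalized quantile regression at level $\beta\in(0,1)$, an observation $y=(z,w)$ consists of features $z\in\R^d$ and a response $w\in\R$, and
$$
H(\theta,(z,w))=\big(\ind_{\{w\le\langle\theta,z\rangle\}}-\beta\big)z+2c\theta,\qquad c>0 .
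$$
This map is discontinuous, but $\langle H,\theta\rangle\ge c\|\theta\|^2-\|z\|^2/(4c)$ and $\|H\|\le 2c\|\theta\|+\|z\|$. So Assumption \ref{as:H} below holds for small $\la$. If the features are financial returns, they may be heavy-tailed and persistent. Before attaching a confidence interval to an SGLD average, one should know how much of each effect is compatible with Gaussian fluctuations, whether the limiting variance can vanish, and how large the coverage error is.
\end{example}

Lovas and R\'asonyi \cite[Theorem 2.4]{lr} obtained the invariance principle for polynomially growing $\phi$ when the data are bounded and $\sum_n\alpha^Y(n)^{1-\epsilon}<\infty$ for some $\epsilon>0$. They view \eqref{eq:theta} as a Markov chain in a random environment, show that it inherits strong mixing from $Y$, and apply a limit theorem for mixing sequences. Their result gives no rate and leaves open whether the variance is positive.

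The transfer of mixing has since been extended to unbounded environments by Lovas \cite{lovas}, Lovas and Truquet \cite{lt}, and Lovas, R\'asonyi and Truquet \cite{lrt}. In the last two papers, $\alpha^Y(n)=O(n^{-\beta})$ yields the mixing rate $O(n^{-\beta}\log^\beta n)$ for the chain, and \cite{lt} contains applications to SGLD. That paper also admits non-stationary data and data-dependent contraction rates, which are not treated here. Stationary ergodic solutions were constructed under weak conditions by Truquet \cite{truquet}. For limit theorems conditional on the environment, see Hafouta \cite{hafouta}.

We show that the invariance principle holds as soon as the \emph{data} satisfy the condition of Doukhan, Massart and Rio \cite{dmr}, and that no weaker condition on tails and mixing coefficients suffices. Even a lossless transfer of mixing, combined with \cite{dmr}, would not give this; see Remark \ref{rem:transfer}. We also settle the positivity of the variance and determine the worst-case error of the normal approximation up to a constant factor.

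To put the last result in context, Tikhomirov's classical bound \cite{tikhomirov} for exponentially mixing sequences is $n^{-1/2}\log^2n$. The order $n^{-1/2}$ was reached by Bolthausen \cite{bolthausen} for Harris chains and by Jirak \cite{jirak} for weakly dependent functions of i.i.d.\ variables. For strongly mixing sequences it was reached in Wasserstein distance by Dedecker and Rio \cite{dr08}. Our error bound has the form that appears in Rio's work \cite{rio95} on smooth test functions. The noise injected by the algorithm lets us pass from smooth functions to indicators of sets at no cost.

The theorems are in Section \ref{sec:main} and their proofs in Section \ref{sec:proof}. One estimate is postponed to Appendix \ref{ap}.

\section{The main results}\label{sec:main}

We begin with the conditions on the updating function and the step size.

\begin{assumption}\label{as:H}
For some $\Delta,b,K>0$ and all $(\theta,y)\in\R^d\times\R^m$,
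$$
\langle H(\theta,y),\theta\rangle\ge\Delta\|\theta\|^2-b(1+\|y\|^2),\qquad
\|H(\theta,y)\|\le K(\|\theta\|+\|y\|+1).
$$
The step size satisfies $0<\la<2\Delta/K^2$.
\end{assumption}

Fix a measurable $\phi:\R^d\to\R$ and $c_\phi,r>0$ with $|\phi(\theta)|\le c_\phi(1+\|\theta\|^r)$. Put
$$
S_n=\sum_{k=1}^n\big(\phi(\theta_k)-\E\phi(\theta_k)\big),\qquad A_k=\max(1,\|Y_k\|)^r .
$$
The strong mixing coefficient $\alpha^Y(n)$ is the supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over $E\in\sigma(Y_k,k\le0)$ and $E'\in\sigma(Y_k,k\ge n)$.

A \emph{profile} is a pair $(a,Q)$, where $1=a_0\ge a_1\ge\dots$ tends to $0$ and $Q:(0,1)\to[1,\infty)$ is non-increasing. A strictly stationary stream \emph{obeys} the profile if
$$
\alpha^Y(n)\le a_n\quad(n\ge1),\qquad \P(A_0>Q(u))\le u\quad(0<u<1).
$$
Let $N(u)=\#\{n\ge0:a_n>u\}\ge1$. Thus $N(u)>n$ if and only if $a_n>u$.

\begin{assumption}\label{as:mixing}
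The data obey a profile for which
\begin{equation}\label{eq:dmr}
\int_0^1N(u)Q(u)^2\,\dint u=\sum_{n\ge0}\int_0^{a_n}Q(u)^2\,\dint u<\infty .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:CLT}
Suppose that Assumptions \ref{as:H} and \ref{as:mixing} hold. Then \eqref{eq:theta} has a stationary ergodic version $(\theta_k^*)_{k\in\Z}$, and $n^{-1}\sum_{k=1}^n\phi(\theta_k)\to\mu:=\E\phi(\theta_0^*)$ almost surely and in $L^2$. The series
$$
\sigma^2=\sum_{l\in\Z}\cov\big(\phi(\theta_0^*),\phi(\theta_l^*)\big)
$$
converges absolutely, $\E S_n^2/n\to\sigma^2$, and $(S_{\lfloor nt\rfloor}/\sqrt n)_{t\in[0,1]}$ converges in law in $D[0,1]$ to $\sigma$ times a standard Brownian motion. Moreover, $\sigma=0$ if and only if $\phi$ is Lebesgue-almost everywhere constant.
\end{theorem}

The speed of convergence is governed by
$$
\Rn=\int_0^1N(u)Q(u)^2\min\Big(1,\frac{N(u)Q(u)}{\sqrt n}\Big)\dint u .
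$$
We have $\Rn\ge n^{-1/2}$, and $\Rn\to0$ under \eqref{eq:dmr}. Throughout, $G$ is a standard normal variable.

\begin{theorem}\label{thm:BE}
Suppose that Assumptions \ref{as:H} and \ref{as:mixing} hold and that $\phi$ is not almost everywhere constant. Then, for all $n\ge1$,
\begin{equation}\label{eq:BE}
\sup_{x\in\R}\big|\P(S_n/\sqrt n\le x)-\P(\sigma G\le x)\big|\le C\Rn .
\end{equation}
If the law of $\phi(\xi_1)$ has a non-zero absolutely continuous part, then also
\begin{equation}\label{eq:TV}
\sup_{E\in\mathcal B(\R)}\big|\P(S_n/\sqrt n\in E)-\P(\sigma G\in E)\big|\le C\Rn .
\end{equation}
The constant depends only on $d,\la,\Delta,b,K,\theta_0,r,\phi$ and the profile.
\end{theorem}

The condition for \eqref{eq:TV} holds, for instance, for every non-constant $C^1$ function. Both theorems remain true if $S_n$ is replaced by $\sum_{k=1}^n(\phi(\theta_k)-\mu)$, with the same proofs. The next result shows that neither can be improved, whatever the profile.

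\begin{theorem}\label{thm:sharp}
Let $d=m=r=1$, $H(\theta,y)=\theta-y$, $\theta_0=0$ and $0<\la<1$, so that Assumption \ref{as:H} holds. Let $(a,Q)$ be any profile.
\begin{enumerate}[i)]
\item If \eqref{eq:dmr} fails, there is a stream obeying the profile for which $(\theta_1+\dots+\theta_n-c_n)/\sqrt n$ is not tight for any choice of constants $c_n$.
\item If \eqref{eq:dmr} holds, there are a stream obeying the profile, a function $\phi$ and $c>0$ such that the left side of \eqref{eq:BE} is at least $c\Rn$ for all large $n$. One can take $\phi(\theta)=\theta$ if $\int_0^1N^2Q^3=\infty$, and $\phi=\ind_{[0,\infty)}$ otherwise.
\end{enumerate}
\end{theorem}

\begin{remark}
For bounded data $Q$ may be taken constant. Then \eqref{eq:dmr} reduces to $\sum_na_n<\infty$ for every $r$, so Theorem \ref{thm:CLT} contains \cite[Theorem 2.4]{lr}. In this case
$$
\Rn\asymp\frac1{\sqrt n}\sum_{k\ge0}\min(k+1,\sqrt n)\,a_k .
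$$
This is of order $n^{-1/2}$ exactly when $\sum_kka_k<\infty$. For $a_k\asymp k^{-\beta}$ it is of order $n^{-(\beta-1)/2}$ if $1<\beta<2$, and $n^{-1/2}\log n$ if $\beta=2$.

For unbounded data, H\"older's inequality gives Assumption \ref{as:mixing} when $\E\|Y_0\|^{rp}<\infty$ and $\sum_nn^{2/(p-2)}\alpha^Y(n)<\infty$ for some $p>2$. For finitely dependent data, $\E\|Y_0\|^{2r}<\infty$ suffices.
\end{remark}

\begin{remark}\label{rem:transfer}
The tails of $\theta_0^*$ are at least Gaussian, even for bounded data. Suppose we knew that the iterates mix at the same rate $a_n$ as the data. Applying \cite{dmr} to $\|\theta_k^*\|^r$ would still require $\sum_na_n\log^r(1/a_n)<\infty$. For $r\ge1$ this excludes $a_n\asymp1/(n\log^2n)$, which Theorem \ref{thm:CLT} allows.
\end{remark}

\section{Proofs}\label{sec:proof}

Assumptions \ref{as:H} and \ref{as:mixing} are in force except in Section \ref{sec:sharp}. The letters $C,c$ denote positive constants that may change from line to line and never depend on time indices. We write $\P_Y$, $\E_Y$ and $\|\cdot\|_{p,Y}$ for probability, expectation and $L^p$ norm given the whole stream $Y$. Given $Y$, the iterates form a Markov chain with kernels $P(Y_k,\cdot,\cdot)$, where $P(y,x,\cdot)$ is the law of $x-\la H(x,y)+\sqrt{2\la}\xi_1$.

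The plan is as follows. We first couple copies of the chain started at different times. We then estimate covariances by averaging out the noise \emph{before} using mixing, so that only the tails of the data enter. This gives the invariance principle and a rate for smooth test functions. Finally, we find inside $S_n$ a sum of order $n$ terms that are conditionally i.i.d.\ given everything else. That sum makes $\sigma$ positive and smooths indicator functions.

\subsection{Drift and minorization conditions}

Let $V(x)=1+\|x\|^r$. For each $\epsilon>0$, Assumption \ref{as:H} gives
$$
\|x-\la H(x,y)\|^2\le\big(1-2\la\Delta+(1+\epsilon)\la^2K^2\big)\|x\|^2+C_\epsilon\max(1,\|y\|)^2 .
$$
The first coefficient is less than $1$ for small $\epsilon$. Also $(s+t)^r\le(1+\epsilon)s^r+C_\epsilon t^r$ for $s,t\ge0$. Hence there is $\ga\in(0,1)$ such that
\begin{equation}\label{eq:path}
V\big(x-\la H(x,Y_k)+\sqrt{2\la}z\big)\le\ga^2V(x)+C(A_k+\|z\|^r),\qquad x,z\in\R^d .
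\end{equation}
Define $B_k=(1-\ga)\sum_{j\ge0}\ga^jA_{k-j}$ and $\bar A=\int_0^1Q$. Then
$$
B_k\ge1,\qquad \E B_k\le\bar A,\qquad \ga B_k\le B_{k+1},\qquad (1-\ga)A_k\le B_k .
$$

\begin{lemma}\label{lem:drift}
\begin{enumerate}[i)]
\item There is $C_0$ such that $\int V(z)P(Y_k,x,\dint z)\le\ga^2V(x)+C_0A_k$.
\item For each $p\ge1$ there is $C_p\ge1$ such that the recursion started from $\theta_0$ at any time $s\le k$ has a value $Z$ at time $k$ with $\|V(Z)\|_{p,Y}\le C_pB_k$.
\item For $R>1$, let $\nu$ be the uniform law on the ball $\K=\{V\le R\}$. There is $p_0\in(0,1)$ such that $P(y,x,\cdot)\ge p_0\nu$ whenever $x\in\K$ and $\|y\|^r\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:path} gives i). Iterating it gives
$$
V(Z)\le V(\theta_0)+C\sum_{0\le j<k-s}\ga^{2j}\big(A_{k-1-j}+\|\xi_{k-j}\|^r\big),
$$
and ii) follows from Minkowski's inequality. In iii), the means of the Gaussian laws $P(y,x,\cdot)$ lie in a bounded set, so their densities have a common positive lower bound on $\K$.
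\end{proof}

Choose $C_*\ge2C_1$ so that $\ga^2C_*+2C_0/(1-\ga)\le\ga^{3/2}C_*$. Then fix
$$
R\ge\max\big(6\bar AC_*,\,3\bar A/(1-\ga)\big),
$$
together with the corresponding $\K$, $\nu$ and $p_0$. Let $v$ be the variance of $\phi$ under $\nu$. If $\phi$ is not almost everywhere constant, we take $R$ so large that $v>0$. If the law of $\phi(\xi_1)$ is not singular, we also take $R$ so large that $\nu\circ\phi^{-1}$ is not singular. This is possible because the balls $\K$ exhaust $\R^d$.

\subsection{Coupling construction}

We use Nummelin's splitting \cite{nummelin}. For $k\in\Z$ let $\omega_k=(\delta_k,\eta_k,\eps_k)$, where $\delta_k$ is Bernoulli with mean $p_0$, $\eta_k$ has law $\nu$, and $\eps_k$ is uniform on $[0,1]$. All these variables are independent of each other and of $Y$. Put
$$
\chi_k=\delta_k\ind_{\{A_k\le R\}},\qquad \F_k=\sigma(Y_j,\omega_j:j\le k).
$$
Choose a measurable map $T^\circ$ such that $T^\circ(y,x,\eps_0)$ has law $(P(y,x,\cdot)-p_0\nu)/(1-p_0)$ if $x\in\K$ and $\|y\|^r\le R$, and law $P(y,x,\cdot)$ otherwise. Set
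$$
T_{k+1}(x)=\begin{cases}\eta_{k+1}&\text{if }x\in\K\text{ and }\chi_k=1,\\ T^\circ(Y_k,x,\eps_{k+1})&\text{otherwise.}\end{cases}
$$
Given $Y$, these maps are independent and $T_{k+1}(x)$ has law $P(Y_k,x,\cdot)$.

Define $Z_{s,s}=\theta_0$ and $Z_{s,k+1}=T_{k+1}(Z_{s,k})$ for $k\ge s$. Then $Z_{s,k}$ is a function of $(Y_j,\omega_j)_{s\le j\le k}$, and two such trajectories stay together once they meet. We identify $\theta_k$ with $Z_{0,k}$ for $k\ge0$. Finally, let $\kappa=\min(p_0/2,1-\sqrt\ga)$ and
$$
g(x)=1-\kappa\min\big(1,(2\bar A+1-x)^+\big),\qquad \Pi_{s,k}=\prod_{s\le i<k}g(B_i).
$$

\begin{lemma}\label{lem:coupling}
For $s'\le s\le k$ we have $\P_Y(Z_{s',k}\ne Z_{s,k})\le\Pi_{s,k}$.
\end{lemma}

\begin{proof}
Let $d_k$ be the probability in question and put
$$
v_k=\E_Y\big[(V(Z_{s',k})+V(Z_{s,k}))\ind_{\{Z_{s',k}\ne Z_{s,k}\}}\big].
$$
We show by induction that $d_k\le\Pi_{s,k}$ and $v_k\le C_*B_k\Pi_{s,k}$. For $k=s$ this follows from Lemma \ref{lem:drift} ii). If both bounds hold at time $k$, then
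$$
v_{k+1}\le\ga^2v_k+2C_0A_kd_k\le\ga^{3/2}C_*B_k\Pi_{s,k}\le\sqrt\ga\,C_*B_{k+1}\Pi_{s,k}\le C_*B_{k+1}\Pi_{s,k+1}.
$$
If $g(B_k)=1$, the bound on $d_{k+1}$ follows from $d_{k+1}\le d_k$. Otherwise $B_k\le3\bar A$, so $A_k\le R$ and $v_k/R\le\Pi_{s,k}/2$. With conditional probability at least $d_k-v_k/R$, the two trajectories differ at time $k$ and both lie in $\K$. They then merge if $\delta_k=1$. Therefore
$$
d_{k+1}\le(1-p_0)d_k+p_0v_k/R\le(1-p_0/2)\Pi_{s,k}\le\Pi_{s,k+1}.
$$
This closes the induction.
\end{proof}

We average over the data by blocking, in the spirit of \cite{lt}. The blocking inequality is applied twice.

\begin{lemma}\label{lem:annealed}
The numbers $\pi_L=\E\,\Pi_{0,L}^{1/3}$ satisfy $\pi_L\le32a_{\lfloor L/96\rfloor}+CL^{-16}$ for $L\ge1$.
\end{lemma}

\begin{proof}
The function $g^{1/3}$ is non-decreasing, $1$-Lipschitz and at most $1$. Since $\P(B_0\le2\bar A)\ge1/2$, we have $\pi_L\le\pi_1\le\frac12(1+(1-\kappa)^{1/3})<1$.

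Let $j,\ell\ge1$ with $3j\ell\le L$. In $\Pi_{0,L}^{1/3}$ keep only $j$ blocks of $\ell$ consecutive factors, starting at $0,3\ell,6\ell,\dots$. In each remaining factor replace $B_i$ by the smaller variable $(1-\ga)\sum_{0\le h<\ell}\ga^hA_{i-h}$. This changes the expectation by at most $j\ell\bar A\ga^\ell$. The modified blocks take values in $[0,1]$ and have expectation at most $\pi_\ell$. They depend on stretches of data at distance at least $\ell$ from each other. The covariance of two $[0,1]$-valued variables is bounded by their mixing coefficient, so
$$
\pi_L\le\pi_\ell^{\,j}+ja_\ell+j\ell\bar A\ga^\ell .
$$
It suffices to consider large $L$. As $(a_n)$ is monotone and summable, $a_\ell\le C/\ell$. The choice $j=\lceil L^{1/4}\rceil$, $\ell=\lfloor L/(3j)\rfloor$ therefore gives $\pi_L\le CL^{-1/2}$. Insert this bound for $\pi_\ell$ and choose $j=32$, $\ell=\lfloor L/96\rfloor$.
\end{proof}

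\subsection{Stationary initialization}

The last two lemmas give $\sum_{s\le k}\P(Z_{s-1,k}\ne Z_{s,k})\le\sum_L\pi_L<\infty$. By the Borel--Cantelli lemma, $Z_{s,k}$ is eventually constant as $s\to-\infty$. Denote the limit by $\theta_k^*=Z_{-\infty,k}$. It satisfies $\theta^*_{k+1}=T_{k+1}(\theta_k^*)$ and is a fixed function of $(Y_{k-j},\omega_{k-j})_{j\ge0}$. The process $(Y,\omega)$ is stationary and mixing, so $\theta^*$ is stationary and ergodic. By Fatou's lemma, Lemma \ref{lem:drift} ii) extends to $s=-\infty$ and Lemma \ref{lem:coupling} extends to $s'=-\infty$.

To compare $\theta$ with $\theta^*$ we need some notation. A \emph{weight} is a variable $U=\sum_jc_jA_j$ with non-random $c_j\ge0$ of sum $1$. Weights are at least $1$, and averages of the $B_k$ are weights. For $t>0$ put
$$
\tau_t(x)=\min(1,tx),\qquad\psi_t(x)=x^2\tau_t(x),\qquad e(t)=\int_0^1\psi_t(Q(u))\,\dint u\ge\min(1,t).
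$$
The upper quantile function of $|W|$ is $Q_W(u)=\inf\{x\ge0:\P(|W|>x)\le u\}$. Recall that $\int_0^\beta Q_W$ is the supremum of $\E(|W|\Xi)$ over $[0,1]$-valued $\Xi$ with $\E\Xi\le\beta$. For every weight $U$ and every $[0,1]$-valued $\Xi$,
\begin{equation}\label{eq:weights}
\E(U\Xi)\le\int_0^{\E\Xi}Q,\qquad \E(\psi_t(U)\Xi)\le3\int_0^{\E\Xi}\psi_t(Q).
\end{equation}
The first bound follows from $Q_{A_j}\le Q$ by linearity. For the second, apply Jensen's inequality to $x\mapsto\int_0^x\psi_t(y)y^{-1}\dint y$, which is convex and lies between $\psi_t/3$ and $\psi_t$.

An \emph{observable} is an array
$$
X_{s,k}=h(Z_{s,k-1},Z_{s,k},\chi_{k-1},\chi_k),\qquad-\infty\le s<k,
$$
where $h$ is measurable and $|h(x',x,\cdot,\cdot)|\le CV(x)$. We abbreviate $X_{-\infty,k}$ to $X_k^*$. Lemma \ref{lem:drift} gives $\|X_{s,k}\|_{p,Y}\le CB_k$ for each fixed $p$.

\begin{lemma}\label{lem:forget}
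Every observable satisfies $\sum_{k\ge1}\E|X_{0,k}-X_k^*|\le C$ and $\|X_{0,k}-X_k^*\|_2\to0$.
\end{lemma}

\begin{proof}
H\"older's inequality and Lemma \ref{lem:coupling} give $\E_Y|X_{0,k+1}-X_{k+1}^*|^j\le CB_{k+1}^j\Pi_{0,k}^{1/3}$ for $j=1,2$. By \eqref{eq:weights}, the expectation is at most $C\int_0^{\pi_k}Q^j$, which tends to $0$. For $j=1$ and $k\ge1$, Lemma \ref{lem:annealed} and the Cauchy--Schwarz inequality bound the integral by $32\int_0^{a_{\lfloor k/96\rfloor}}Q+Ck^{-8}$. This is summable by \eqref{eq:dmr}.
\end{proof}

\subsection{Covariance inequalities}

For $L\ge1$ and $t>0$ define
$$
J_L(t)=\int_0^{a_{\lfloor L/384\rfloor}}\psi_t(Q(u))\,\dint u+L^{-3}e(t).
$$
This is non-decreasing in $t$, and $\min(1,t)J_L(1)\le J_L(t)$. We claim that
\begin{equation}\label{eq:sumJ}
\sum_{l\ge1}\sum_{h\ge0}J_{2^hl}\big(2^hl/\sqrt n\big)\le C\Rn,\qquad\text{and in particular}\quad\sum_{L\ge1}J_L(1)<\infty .
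\end{equation}
Indeed, write $L=2^hl$. The condition $u<a_{\lfloor L/384\rfloor}$ means $L<384N(u)$. At most $768N(u)$ pairs $(l,h)$ satisfy it, and for these $\tau_{L/\sqrt n}(Q)\le384\min(1,NQ/\sqrt n)$. The remaining terms satisfy $L^{-3}e(L/\sqrt n)\le L^{-2}\Rn$, and $\sum_{l,h}(2^hl)^{-2}<\infty$.

\begin{lemma}\label{lem:cov}
Let $0<t\le1$, $i<j\le k$ and $L=j-i$. Let $(f_1(x),f_2(x),t')$ be one of the triples
$$
\mathrm{(a)}\ \big(x\tau_t(x),\,x,\,t\big),\qquad
\mathrm{(b)}\ \big(x,\,x\tau_t(x),\,t\big),\qquad
\mathrm{(c)}\ \big(\tau_{Lt}(x),\,x\tau_t(x)/t,\,Lt\big).
$$
Let $U$ be a weight involving only $A_l$ with $l\le i$, and let $U'=(B_j+B_k)/2$. Suppose that $\Psi$ is $\F_i$-measurable, that $\Phi_s$ is a fixed function of $(X_{s,j},X_{s,k})$ for some observable $X$, and that
$$
\|\Psi\|_{3,Y}\le f_1(U),\qquad\|\Phi_s\|_{3,Y}\le f_2(U')\quad\text{for all }-\infty\le s<j .
$$
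Then $|\cov(\Psi,\Phi_s)|\le CJ_L(t')$ for $-\infty\le s\le i$, where $C$ does not depend on $t$, $U$, $\Psi$ or $\Phi$.
\end{lemma}

Since weights and $Q$ are at least $1$, case (a) also holds for $t>1$, where it coincides with $t=1$.

\begin{proof}
\emph{Preliminaries.} In all three cases $f_1$ and $f_2$ are continuous and non-decreasing, and $f_1f_2\le\psi_{t'}$. Moreover,
$$
f_1(x)\le x^2f_1(1)\ \ (x\ge1),\qquad f_2(2x)\le4f_2(x),\qquad f_2(\varrho x)\le\varrho f_2(x)\ \ (0\le\varrho\le1).
$$
The first property gives $|\E\Psi|\le f_1(1)\E U^2\le Cf_1(U)$, so $\|\Psi-\E\Psi\|_{3,Y}\le Cf_1(U)$. For any weight $\tilde U$, \eqref{eq:weights} gives
\begin{equation}\label{eq:trivial}
\E[f_1(U)f_2(\tilde U)]\le\E\psi_{t'}(U)+\E\psi_{t'}(\tilde U)\le6e(t').
\end{equation}
This settles the case $L<4$.

Next suppose $|W_1|\le f_1(U)$ and $|W_2|\le f_2(U')$. Then $Q_{W_1}Q_{W_2}$ is at most the quantile function of $\psi_{t'}(\max(U,U'))\le\psi_{t'}(U)+\psi_{t'}(U')$. So for $0\le\beta\le1$, \eqref{eq:weights} yields
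\begin{equation}\label{eq:double}
\int_0^\infty\!\!\int_0^\infty\min\big(\beta,\P(|W_1|>x),\P(|W_2|>y)\big)\,\dint x\,\dint y=\int_0^\beta Q_{W_1}Q_{W_2}\le6\int_0^\beta\psi_{t'}(Q).
\end{equation}
Finally, $(x\tau_t(x))^{3/2}\le t^{1/2}\psi_t(x)$ and $t\le e(t)$. Hence every weight satisfies $\|\tilde U\tau_t(\tilde U)\|_{3/2}\le Ce(t)$. Together with $\|\tilde U\|_{3/2}\le C$ and $\tau_{Lt}(x)\le Ltx$, this gives in each case
\begin{equation}\label{eq:norms}
\|f_1(U)\|_{3/2}\,\|f_2(U')\|_{3/2}\le CL\,e(t').
\end{equation}

\emph{Restarting the chain.} Let $L\ge4$ and put
$$
\ell=\lfloor L/4\rfloor,\qquad s_0=i+\ell,\qquad\beta=\min(1,32a_{\lfloor L/384\rfloor}).
$$
Then $a_\ell\le\beta$, $\pi_\ell\le\beta+CL^{-16}$ and $\int_0^\beta\psi_{t'}(Q)\le32J_L(t')$.

Given $Y$, the variables $\Psi$ and $\Phi_{s_0}$ are independent. Their covariance therefore equals that of $\E_Y\Psi$ and $\E_Y\Phi_{s_0}$, which are functions of $(Y_l)_{l\le i}$ and $(Y_l)_{l\ge s_0}$ respectively. Rio's inequality \cite{rio93} states that $|\cov(W_1,W_2)|\le4\int_0^\alpha Q_{W_1}Q_{W_2}$, where $\alpha$ is the strong mixing coefficient between $\sigma(W_1)$ and $\sigma(W_2)$. With \eqref{eq:double}, it gives $|\cov(\Psi,\Phi_{s_0})|\le CJ_L(t')$.

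\emph{The error of restarting.} Since $s_0+\ell\le j-1$, we have $\Phi_s=\Phi_{s_0}$ if the two trajectories have met by time $s_0+\ell$. By the conditional H\"older inequality and Lemma \ref{lem:coupling},
$$
|\cov(\Psi,\Phi_s-\Phi_{s_0})|\le C\,\E[f_1(U)f_2(U')\Xi],\qquad\Xi=\Pi_{s_0,s_0+\ell}^{1/3}.
$$
Write $U'=U''+\varrho\tilde U$, where $U''$ collects the terms $A_l$ with $l\ge s_0$, $\tilde U$ is a weight and $\varrho\le\ga^\ell$. Then $f_2(U')\le4f_2(U'')+4\ga^\ell f_2(\tilde U)$. By \eqref{eq:trivial}, the second term contributes at most $C\ga^\ell e(t')\le CJ_L(t')$.

For the first term let $W_1=f_1(U)$, $W_2=f_2(U'')$, $p_1=\P(W_1>x)$ and $p_2=\P(W_2>y)$. The variables $W_1$ and $W_2$ depend on data at distance at least $\ell$, so
$$
\E\big[\ind_{\{W_1>x,\,W_2>y\}}\Xi\big]\le\min(p_1,p_2,\pi_\ell,a_\ell+p_1p_2)\le\min(p_1,p_2,\beta)+\min(CL^{-16},p_1p_2).
$$
The last minimum is at most $CL^{-4}(p_1p_2)^{3/4}$. Markov's inequality gives $\int_0^\infty\P(|W|>x)^{3/4}\dint x\le9\|W\|_{3/2}$ for any $W$. Integrating over $x$ and $y$ and using \eqref{eq:double} and \eqref{eq:norms}, we obtain $\E(W_1W_2\Xi)\le CJ_L(t')$.
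\end{proof}

In particular, case (a) with $t=1$ shows that every observable satisfies
\begin{equation}\label{eq:cov}
|\cov(X_{s,k},X_{s,k+l})|\le CJ_l(1),\qquad l\ge1,\ -\infty\le s<k .
\end{equation}

\subsection{An independent component}

If the chain regenerates at two consecutive steps, the value it takes at the first of them has no influence on the rest of the trajectory. We use this to split off independent summands, much as McDonald \cite{mcdonald} extracts a Bernoulli part in local limit theory.

Let $\nu(\phi)=\int\phi\,\dint\nu$ and $\zeta_k=\phi(\eta_k)-\nu(\phi)$. Define the observables
$$
I_{s,k}=\ind_\K(Z_{s,k-1})\chi_{k-1}\chi_k,\qquad X'_{s,k}=(1-I_{s,k})\phi(Z_{s,k})+I_{s,k}\nu(\phi)-\mu .
$$
On $\{I_{s,k}=1\}$ we have $Z_{s,k}=\eta_k$, so
\begin{equation}\label{eq:split}
\phi(Z_{s,k})-\mu=X'_{s,k}+I_{s,k}\zeta_k .
\end{equation}

\begin{lemma}\label{lem:indep}
Let $\G=\sigma(Y_k,\delta_k,\eps_k,(1-\chi_k)\eta_k:k\in\Z)$. For every $s\ge-\infty$, the variables $I_{s,k}$ and $X'_{s,k}$ are $\G$-measurable. Given $\G$, the $\zeta_k$ with $I_{s,k}=1$ are independent and have the unconditional law of $\zeta_0$. Moreover, $q:=\E I_0^*\ge3p_0^2/4$.
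\end{lemma}

\begin{proof}
Let $s$ be finite, and put $I_{s,s}=0$ and $\hat Z_k=(1-I_{s,k})Z_{s,k}$. If $I_{s,k}=1$, then $\chi_k=1$ and both $Z_{s,k}$ and $\hat Z_k=0$ lie in $\K$. So we always have $\ind_\K(Z_{s,k})=\ind_\K(\hat Z_k)$ and $T_{k+1}(Z_{s,k})=T_{k+1}(\hat Z_k)$. It follows that $I_{s,k+1}=\ind_\K(\hat Z_k)\chi_k\chi_{k+1}$ and
$$
\hat Z_{k+1}=\begin{cases}(1-\chi_{k+1})\eta_{k+1}&\text{if }\hat Z_k\in\K\text{ and }\chi_k=1,\\ T^\circ(Y_k,\hat Z_k,\eps_{k+1})&\text{otherwise.}\end{cases}
$$
By induction, $\hat Z_k$ and $I_{s,k}$ are $\G$-measurable, and hence so is $X'_{s,k}$. The case $s=-\infty$ follows because these variables are eventually constant as $s\to-\infty$.

The sequence $\eta$ is independent of $(Y,\delta,\eps)$, which determines $\chi$. So given $\G$, the $\eta_k$ with $\chi_k=1$ are still independent with law $\nu$. This proves the second claim.

Finally, $(\delta_{-1},\delta_0)$ is independent of $(Y,\theta_{-1}^*)$. Markov's inequality and $R\ge12C_1\bar A$ give
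$$
q=p_0^2\,\P\big(V(\theta_{-1}^*)\le R,\ A_{-1}\le R,\ A_0\le R\big)\ge p_0^2\Big(1-\frac{(C_1+2)\bar A}{R}\Big)\ge\frac34p_0^2 ,
$$
as required.
\end{proof}

By \eqref{eq:split} and Lemma \ref{lem:indep}, the sequence $X'_{-\infty,k}$ is centred, and
$$
\cov(\phi(\theta_0^*),\phi(\theta_l^*))=\E(X'_{-\infty,0}X'_{-\infty,l})+qv\ind_{\{l=0\}}.
$$
Both sides are absolutely summable in $l$ by \eqref{eq:cov} and \eqref{eq:sumJ}. Thus
\begin{equation}\label{eq:variance}
\sigma^2=\varsigma^2+qv,\qquad\text{where}\quad\varsigma^2=\sum_{l\in\Z}\E(X'_{-\infty,0}X'_{-\infty,l})\ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:CLT}}

We use the following case of \cite[Theorem 1]{dr00}. Let $(X_k^*)$ be a centred, square-integrable, stationary ergodic sequence adapted to a stationary filtration $(\F_k)$. If $\sum_{L\ge1}X_0^*\E(X_L^*\mid\F_0)$ converges in $L^1$, then the invariance principle holds with variance $\sum_{l\in\Z}\E(X_0^*X_l^*)$.

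\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Take $X_{s,k}=\phi(Z_{s,k})-\mu$ and $\Psi=|X_0^*|\operatorname{sgn}\E(X_L^*\mid\F_0)$. Lemma \ref{lem:cov} (a) with $t=1$ gives
$$
\E\big|X_0^*\,\E(X_L^*\mid\F_0)\big|=\cov(\Psi,X_L^*)\le CJ_L(1),
$$
which is summable. So $(X_k^*)$ satisfies the invariance principle with variance $\sigma^2$. By Lemma \ref{lem:forget},
$$
\sum_{k\ge1}|\phi(\theta_k)-\phi(\theta_k^*)|<\infty\quad\text{a.s.},\qquad\sum_{k\ge1}|\E\phi(\theta_k)-\mu|\le C .
$$
This carries both the invariance principle and Birkhoff's ergodic theorem over from $\theta^*$ to $\theta$.

The same lemma shows that $\cov(\phi(\theta_k),\phi(\theta_{k+l}))\to\E(X_0^*X_l^*)$ as $k\to\infty$, for every $l\ge0$. By \eqref{eq:cov} and dominated convergence, $\E S_n^2/n\to\sigma^2$. The law of large numbers in $L^2$ follows.

If $\phi$ is not almost everywhere constant, \eqref{eq:variance} gives $\sigma^2\ge qv>0$. If it is, then $S_n=0$ almost surely, because $\theta_k$ has a density for $k\ge1$.
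\end{proof}

\subsection{Proof of Theorem \ref{thm:BE}}

The remaining ingredient is a bound for smooth functions, proved in Appendix \ref{ap}.

\begin{lemma}\label{lem:smooth}
Let $X$ be an observable with $\E X_0^*=0$, and put $\varsigma^2=\sum_{l\in\Z}\E(X_0^*X_l^*)$. For all $f\in C^3(\R)$ with $|f'|,|f''|,|f'''|\le1$,
$$
\Big|\E f\Big(\frac{X_1^*+\dots+X_n^*}{\sqrt n}\Big)-\E f(\varsigma G)\Big|\le C\Rn .
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
Let $\mathcal C$ be the class of half-lines $(-\infty,x]$ when proving \eqref{eq:BE}, and the class of Borel sets when proving \eqref{eq:TV}. The $\zeta_k$ are bounded, centred and i.i.d.\ with variance $v>0$, so
$$
\sup_{E\in\mathcal C}\big|\P(\zeta_1+\dots+\zeta_j\in E)-\P(\sqrt{jv}\,G\in E)\big|\le Cj^{-1/2}.
$$
For half-lines this is the Berry--Esseen theorem. For Borel sets it is the theorem of Sirazhdinov and Mamatov \cite{sm}; see also \cite{bc}. That theorem requires a finite third moment and a non-zero absolutely continuous part, which our choice of $R$ provides.

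Let $M_n=\sum_{k=1}^nI_{0,k}$. By \eqref{eq:cov} and Lemma \ref{lem:forget}, $\E|M_n-qn|\le C\sqrt n$. The total variation distance between the laws of $G$ and $\sqrt xG$ is at most $C|x-1|$. Lemma \ref{lem:indep} therefore gives
$$
\sup_{E\in\mathcal C}\Big|\P\Big(\frac1{\sqrt n}\sum_{k=1}^nI_{0,k}\zeta_k\in E\ \Big|\ \G\Big)-\P(\sqrt{qv}\,G\in E)\Big|\le\frac C{\sqrt n}+C\Big|\frac{M_n}{qn}-1\Big| .
$$
On $\{M_n<qn/2\}$ this bound is trivial. The right side has expectation $O(n^{-1/2})$.

Fix $E\in\mathcal C$ and let $f(x)=\P(x+\sqrt{qv}\,G\in E)$. Its first three derivatives are bounded uniformly in $E$. By \eqref{eq:split},
$$
S_n=c_n+\sum_{k=1}^nX'_{0,k}+\sum_{k=1}^nI_{0,k}\zeta_k,\qquad c_n=\sum_{k=1}^n(\mu-\E\phi(\theta_k))=O(1).
$$
The first two terms are $\G$-measurable and $\mathcal C$ is translation invariant. Conditioning on $\G$, and then applying Lemmas \ref{lem:forget} and \ref{lem:smooth} to $X'$, we get
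$$
\P(S_n/\sqrt n\in E)=\E f\Big(\frac1{\sqrt n}\sum_{k=1}^nX'_{0,k}\Big)+O(n^{-1/2})=\E f(\varsigma G)+O(\Rn)
$$
uniformly in $E$. By \eqref{eq:variance}, $\E f(\varsigma G)=\P(\sigma G\in E)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

Mixing sequences that violate both \eqref{eq:dmr} and the central limit theorem go back to \cite{dmr,bradley}. We use a Poisson system of intervals, as in an infinite-server queue, because it also yields the lower bound on the rate. In the present model,
\begin{equation}\label{eq:linear}
\theta_1+\dots+\theta_n=\sum_{j=0}^{n-1}\big(1-(1-\la)^{n-j}\big)\big(Y_j+\sqrt{2/\la}\,\xi_{j+1}\big).
\end{equation}

Let $\mathcal P$ be a Poisson process on $\Z\times(0,1)$ with intensity $\Lambda(\{i\}\times\dint u)=\dint u/(8N(u))$. A point $z=(i,u)$ has \emph{label} $u$ and height $Q_z=Q(u)$, and it \emph{covers} $\I_z=\{i,\dots,i+N(u)-1\}$. Set
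$$
W_k=\max\{Q_z:z\in\mathcal P,\ k\in\I_z\},\qquad\max\emptyset=0 .
$$
The labels of the points covering both $0$ and $l\ge0$ form a Poisson process of intensity $(N(u)-l)^+\dint u/(8N(u))$. Its total mass is at most $a_l/8$. Taking $l=0$ gives $\P(W_0>Q(u))\le u/8$ and $\P(W_0=0)\ge7/8$.

Deleting the points that cover both $0$ and $l\ge1$ makes $(W_k)_{k\le0}$ and $(W_k)_{k\ge l}$ independent. The deletion changes nothing outside an event of probability $a_l/8$, so $\alpha^W(l)\le3a_l/8$. Thus $W$ obeys the profile. We shall use the numbers
$$
\rho_l=\int_0^1Q^2\,\frac{(N-l)^+}{8N}\,\dint u,\qquad\text{for which}\quad\sum_{l\ge0}\rho_l=\frac1{16}\int_0^1(N+1)Q^2\,\dint u .
$$

\begin{proof}[Proof of part i)]
Attach independent fair signs to the points. Let $z(k)$ be the point with the smallest label among those covering $k$. Let $Y_k$ be $W_k$ times the sign of $z(k)$, and $Y_k=0$ if $k$ is not covered. The argument above shows that $Y$ also obeys the profile.

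Given $\mathcal P$, the sum \eqref{eq:linear} is a linear combination of independent signs and Gaussian variables. Its conditional variance satisfies
$$
\Sigma_n^2\ge\la^2\sum_{0\le j\le k<n}W_j^2\ind_{\{z(j)=z(k)\}} .
$$
Restricting to the event that one point covers both $0$ and $l$ and no other point covers either, we find $\E(W_0^2\ind_{\{z(0)=z(l)\}})\ge e^{-1/4}\rho_l$. Since $\sum_l\rho_l=\infty$, the ergodic theorem gives $\Sigma_n^2/n\to\infty$ almost surely.

The conditional fourth moment of \eqref{eq:linear} is at most $3\Sigma_n^4$. By the Paley--Zygmund inequality, its square is at least $\Sigma_n^2/2$ with probability at least $1/12$. So $(\theta_1+\dots+\theta_n)/\sqrt n$ is not tight. These variables are symmetric, so no centring makes them tight.
\end{proof}

For part ii) we need the covariance identity of Last and Penrose \cite[Theorem 1.5]{lp}. Let $\mathsf D_zF$ be the change in a functional $F$ of $\mathcal P$ when the point $z$ is added. Let $\E_z$ integrate out the points whose labels are at least that of $z$. For square-integrable $F_1$ and $F_2$,
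\begin{equation}\label{eq:lp}
\cov(F_1,F_2)=\int\E\big[\mathsf D_zF_1\cdot\E_z\mathsf D_zF_2\big]\,\Lambda(\dint z).
\end{equation}
We extend both sides bilinearly to complex functionals. As in Hall's treatment of independent sums \cite{hall}, the lower bound will come from the leading error term of a characteristic function.

\begin{proof}[Proof of part ii)]
Take $Y=W$. Note that $\sqrt n\,\Rn$ increases to $\int_0^1N^2Q^3$. If this integral is finite, take $\phi=\ind_{[0,\infty)}$. The distribution function of $S_n/\sqrt n$ is then constant on an open subinterval of $[-1,1]$ of length $n^{-1/2}$. As $\sigma>0$, the left side of \eqref{eq:BE} is at least $cn^{-1/2}$, which suffices. From now on $n^{-1/2}=o(\Rn)$ and $\phi(\theta)=\theta$.

\emph{Step 1: the size of the leading term.} Put
$$
F=\frac1{\sqrt n}\sum_{k=0}^{n-1}(W_k-\E W_0),\qquad D_z=\mathsf D_zF,\qquad D_z'=\E_zD_z,\qquad w_z=\frac{Q_z\,|\I_z\cap[0,n)|}{\sqrt n}.
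$$
We have $\mathsf D_zW_k=(Q_z-W_k)^+\ind_{\{k\in\I_z\}}$ and $\P(W_k=0)\ge7/8$. So $D_z$ and $D_z'$ lie in $[0,w_z]$ and have mean at least $7w_z/8$. By Markov's inequality, they are both at least $w_z/2$ with probability at least $1/2$. The same reasoning for single terms, together with \eqref{eq:lp}, gives $\rho_l/8\le\cov(W_0,W_l)\le\rho_l$.

Let $\sigma_W^2=\sum_{l\in\Z}\cov(W_0,W_l)$ and
$$
\Gamma_n=(\sigma_W^2-\E F^2)+\int\E\big[D_zD_z'\min(1,D_z)\big]\,\Lambda(\dint z).
$$
The first term equals $2\sum_{l\ge1}\min(1,l/n)\cov(W_0,W_l)$, so it tends to $0$. If $N>n/2\ge1$, then
$$
\sum_{1\le l<N}\min\Big(1,\frac ln\Big)\frac{N-l}N\ge\sum_{1\le l<N}\frac{l(N-l)}{2N^2}\ge\frac N{16}.
$$
Hence the first term is at least $c\int_{\{N>n/2\}}NQ^2$ for $n\ge2$.

The second term lies between $1/16$ and $1$ times $\int w_z^2\min(1,w_z)\Lambda(\dint z)$. For a fixed label, $w_z\le NQ/\sqrt n$ and $\sum_iw_{(i,u)}=NQ\sqrt n$, so this integral is at most $\Rn$. If $N\le n/2$, then $w_{(i,u)}=NQ/\sqrt n$ for at least $n/2$ values of $i$. So the integral is at least $c\int_{\{N\le n/2\}}NQ^2\min(1,NQ/\sqrt n)$. Altogether,
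\begin{equation}\label{eq:Gamma}
\Gamma_n\ge c\Rn\quad(n\ge2),\qquad\Gamma_n\to0 .
\end{equation}

\emph{Step 2: the characteristic function.} For $0\le t\le1$ let $\varphi(t)=\E e^{\ii tF}$ and $h_z=(e^{\ii tD_z}-1)D_z'$. By \eqref{eq:lp},
$$
\varphi'(t)=\ii\int\E[e^{\ii tF}h_z]\,\Lambda(\dint z).
$$
Adding a point $z'$ changes each of $D_z$ and $D_z'$ by at most
$$
w_{z,z'}=\min(Q_z,Q_{z'})\,|\I_z\cap\I_{z'}\cap[0,n)|/\sqrt n .
$$
Therefore $|\mathsf D_{z'}h_z|\le2w_zw_{z,z'}$, while $|\mathsf D_{z'}e^{\ii tF}|\le w_{z'}$. For fixed labels $u,u'$, the cardinalities $|\I_z\cap\I_{z'}\cap[0,n)|$ sum to $nN(u)N(u')$. A second application of \eqref{eq:lp} gives
$$
\int|\cov(e^{\ii tF},h_z)|\,\Lambda(\dint z)\le2\iint w_zw_{z'}w_{z,z'}\,\Lambda(\dint z)\Lambda(\dint z')\le\frac1{\sqrt n}\Big(\int_0^1NQ^2\Big)^2 .
$$
Define $\mathcal E$ by $\mathcal E(0)=0$ and $\mathcal E'(t)=\sigma_W^2t+\ii\int\E h_z\,\Lambda(\dint z)$. We have shown that
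$$
\varphi'(t)=\big(\mathcal E'(t)-\sigma_W^2t\big)\varphi(t)+O(n^{-1/2}).
$$
Since $\E F^2=\int\E(D_zD_z')\Lambda(\dint z)$,
$$
\mathcal E'(t)=t(\sigma_W^2-\E F^2)+\int\E\Big[\big(tD_z-\sin(tD_z)-\ii(1-\cos(tD_z))\big)D_z'\Big]\Lambda(\dint z).
$$
For $x\ge0$, both $x-\sin x$ and $1-\cos x$ are non-negative, and their sum is comparable to $x\min(1,x)$. Hence
\begin{equation}\label{eq:E}
|\mathcal E(t)|\le C\Gamma_n,\qquad\operatorname{Re}\mathcal E(t)-\operatorname{Im}\mathcal E(t)\ge ct^3\Gamma_n .
\end{equation}
Solving the differential equation gives $\varphi(t)=e^{-\sigma_W^2t^2/2+\mathcal E(t)}+O(n^{-1/2})$, uniformly on $[0,1]$.

\emph{Step 3: conclusion.} By \eqref{eq:linear}, $S_n/\sqrt n$ is within $O(n^{-1/2})$ in $L^2$ of the sum of $F$ and an independent centred normal variable of variance $2/\la$. So $\sigma^2=\sigma_W^2+2/\la$, and
$$
\E e^{\ii tS_n/\sqrt n}-e^{-\sigma^2t^2/2}=e^{-\sigma^2t^2/2}\mathcal E(t)+O(\Gamma_n^2+n^{-1/2}).
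$$
The error term is $o(\Gamma_n)$ by \eqref{eq:Gamma}. Choose a non-zero smooth $\vartheta\ge0$ with compact support in $(0,1)$, and let $f(x)=\int(\cos tx-\sin tx)\vartheta(t)\,\dint t$. This is a Schwartz function. By \eqref{eq:E},
$$
\E f(S_n/\sqrt n)-\E f(\sigma G)\ge c\Gamma_n
$$
for large $n$. Integration by parts bounds the left side by $\int|f'|$ times the supremum in \eqref{eq:BE}. Now \eqref{eq:Gamma} gives the claim.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:smooth}}\label{ap}

We adapt Rio's version \cite{rio95} of the Lindeberg method, using dyadic blocks and Lemma \ref{lem:cov}. Set $t=n^{-1/2}$ and note that $e(t)\le\Rn$.

\medskip\noindent\emph{Step 1: truncation.} Consider the observables
$$
\hat X_{s,k}=X_{s,k}\ind_{\{|X_{s,k}|>\sqrt n\}},\qquad\bar X_{s,k}=X_{s,k}-\hat X_{s,k}+\E\hat X_0^* .
$$
We write $\hat X_k$ and $\bar X_k$ for their stationary versions, so that $\E\bar X_k=0$. We have $|\hat X_{s,k}|\le\min(|X_{s,k}|,tX_{s,k}^2)$ and $|\bar X_{s,k}|\le2\sqrt n$. Hence, uniformly in $n$ and $s$,
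\begin{equation}\label{eq:trunc}
\|\hat X_{s,k}\|_{3,Y}\le CB_k\tau_t(B_k),\qquad\|\bar X_{s,k}\|_{6,Y}\le C\min(B_k,\sqrt n).
\end{equation}
Conditioning on $Y$ and using \eqref{eq:weights} also gives
$$
\E\psi_t(|X_0^*|)+\E\psi_t(|\bar X_0|)\le C\,\E\psi_t(B_0)\le Ce(t).
$$
In particular, $\sqrt n\,\E|\hat X_0|\le\E\hat X_0^2\le Ce(t)$. Put $W_j=t(\bar X_1+\dots+\bar X_j)$, with $W_j=0$ for $j\le0$. Then $\E|W_n-t\sum_{k=1}^nX_k^*|\le C\Rn$, so it suffices to prove the estimate for $W_n$.

\medskip\noindent\emph{Step 2: variances.} Let $v_k=\sum_{|l|<k}\E(\bar X_0\bar X_l)$. We have
$$
\E(X_0^*X_l^*)-\E(\bar X_0\bar X_l)=\cov(\hat X_0,X_l^*)+\cov(\bar X_0,\hat X_l).
$$
For $l=0$ this equals $\E\hat X_0^2+(\E\hat X_0)^2\le Ce(t)$. For $l\ge1$ it is $O(J_l(t))$, by \eqref{eq:trunc} and cases (a) and (b) of Lemma \ref{lem:cov}. Thus \eqref{eq:sumJ} and \eqref{eq:cov} give $|v_k-\varsigma^2|\le C\Rn+C\sum_{l\ge k}J_l(1)$. Since $\min(1,l/n)J_l(1)\le J_l(lt)$,
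\begin{equation}\label{eq:vk}
\frac1n\sum_{k=1}^n|v_k-\varsigma^2|\le C\Rn+C\sum_{l\ge1}J_l(lt)\le C\Rn .
\end{equation}

\medskip\noindent\emph{Step 3: one increment.} We claim that, for every $f$ as in the lemma and $1\le k\le n$,
\begin{equation}\label{eq:step}
\Big|\E f(W_k)-\E f(W_{k-1})-\frac{v_k}{2n}\E f''(W_{k-1})\Big|\le\frac{C\Rn}n .
\end{equation}
In the second-order Taylor expansion at $W_{k-1}$, the remainder is at most $t^2\psi_t(|\bar X_k|)$. Using $\E\bar X_k=0$, we obtain
\begin{equation}\label{eq:taylor}
\begin{split}
\E f(W_k)-\E f(W_{k-1})={}&t\sum_{j=1}^{k-1}\E\big[(f'(W_j)-f'(W_{j-1}))\bar X_k\big]\\
&+\frac{t^2}2\E\big[f''(W_{k-1})\bar X_k^2\big]+O(t^2e(t)).
\end{split}
\end{equation}
Fix $1\le j<k$ and let $l=k-j$. Write $f'(W_j)-f'(W_{j-1})=tf''(W_{j-l})\bar X_j+t\Psi$. Then $\Psi$ is $\F_j$-measurable and
$$
|\Psi|\le|\bar X_j|\min\Big(2,\ t\sum_{j-l<i\le j}|\bar X_i|\Big).
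$$
By \eqref{eq:trunc}, $\|\Psi\|_{3,Y}\le CU\tau_{lt}(U)$ for the weight $U=\frac12B_j+\frac1{2l}\sum_{j-l<i\le j}B_i$. Case (a) of Lemma \ref{lem:cov} gives
\begin{equation}\label{eq:e1}
|\E(\Psi\bar X_k)|\le CJ_l(lt).
\end{equation}

Next, $f''(W_{j-l})-f''(0)$ is the sum of $f''(W_{j-L})-f''(W_{j-2L})$ over $L=l,2l,4l,\dots$, and only finitely many terms are non-zero. Each term is $\F_{j-L}$-measurable. Its conditional $L^3$ norm is at most $C\tau_{Lt}(U)$, where now $U=L^{-1}\sum_{j-2L<i\le j-L}B_i$. By \eqref{eq:trunc}, $\|\bar X_{s,j}\bar X_{s,k}\|_{3,Y}\le CU'\tau_t(U')/t$ with $U'=(B_j+B_k)/2$. Case (c) therefore gives
\begin{equation}\label{eq:e2}
\big|\cov\big(f''(W_{j-l}),\bar X_j\bar X_k\big)\big|\le C\sum_{h\ge0}J_{2^hl}(2^hlt).
\end{equation}
The same argument with $j=k$ and $L=1,2,4,\dots$ bounds $|\cov(f''(W_{k-1}),\bar X_k^2)|$ by $C\sum_{h\ge0}J_{2^h}(2^ht)$. Lastly, by \eqref{eq:cov},
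\begin{equation}\label{eq:e3}
|\E(\bar X_j\bar X_k)|\,\big|\E f''(W_{j-l})-\E f''(W_{k-1})\big|\le CJ_l(1)\min(1,lt)\le CJ_l(lt).
\end{equation}
Insert \eqref{eq:e1}--\eqref{eq:e3} into \eqref{eq:taylor} and sum over $l$ using \eqref{eq:sumJ}. This proves \eqref{eq:step}.

\medskip\noindent\emph{Step 4: summation.} Let $f_k(x)=\E f(x+\varsigma\sqrt{1-k/n}\,G)$ for $0\le k\le n$. These functions obey the same derivative bounds as $f$, and uniformly in $x$,
$$
f_{k-1}(x)=\E f_k(x+t\varsigma G)=f_k(x)+\frac{\varsigma^2}{2n}f_k''(x)+O(n^{-3/2}).
$$
Applying \eqref{eq:step} to $f_k$, we get
$$
|\E f(W_n)-\E f(\varsigma G)|\le\sum_{k=1}^n\big|\E f_k(W_k)-\E f_{k-1}(W_{k-1})\big|\le C\Rn+\frac1{2n}\sum_{k=1}^n|v_k-\varsigma^2|+\frac C{\sqrt n}.
$$
By \eqref{eq:vk}, the right side is at most $C\Rn$. \qed

\end{document}
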